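# Which Horn Rules Can Analytic Embedding Models Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter tying makes SimplE obey symmetry and inversion rules for all entity embeddings. We determine how far such guarantees can go for any model with a real-analytic scoring function, including all bilinear models and all neural networks with analytic activations. We consider finite sets of constant-free Horn rules and negative constraints, where head variables occur in the body and no atom of a rule repeats a variable. The only obstruction is a combinatorial pattern that we call a *knot*. For a knot-free theory, SimplE with an analytic entity encoder guarantees the theory on an interval of decision thresholds, while remaining fully expressive and a universal approximator in measure. For any other theory there is a consistent world on which every analytic model, at all but countably many thresholds, either violates the theory or has error at least a fixed constant. ReLU networks do not have this limitation. For rules with connected bodies and no constraints, knot-freeness has a syntactic test, which takes polynomial time when arities are at most two. With constraints it is undecidable.

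## 1 Introduction

Knowledge graphs (KGs) usually come with background knowledge: *hyponym* is the inverse of *hypernym*, *sameAs* is transitive, nobody is their own ancestor. An embedding model *guarantees* such knowledge if its predictions obey it for all entity vectors, including those of entities not seen in training.

Kazemi and Poole [1] proved that SimplE represents any ground truth with $\gamma$ facts using embeddings of size $\gamma+1$. They also showed that tying parameters guarantees symmetry, anti-symmetry and inversion, and left other kinds of knowledge to future work. Later studies gave positive and negative answers for particular architectures. A negative answer for one architecture leaves open whether a better tying scheme, a larger embedding or a deeper network would succeed.

In this paper we answer the question for all real-analytic architectures at once, for the Horn theories defined in Section 2. We show that:

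1. An analytic model can represent a given ground truth, extended by one entity with no facts, and guarantee the theory at uncountably many thresholds exactly when some valid tying leaves no *knot*. In that case SimplE of size $\gamma+1$ with an analytic encoder suffices (Theorem 1).
2. For knot-free theories, these SimplE models approximate every consistent Borel world in measure while guaranteeing the theory. For every other theory, on some consistent world, a guarantee costs every analytic model a fixed positive error, at all but countably many thresholds (Theorem 2).
3. For rules with connected bodies and no constraints, knot-freeness is decided by a test on argument positions (Theorem 3). Rules over binary relations that pass the test have a tying scheme that works for all parameter values (Proposition 4).
4. For closed path rules the impossibility of exact representation holds at every threshold (Theorem 4). In particular, if $f$ is analytic on $\mathbb R^k\times\mathbb R^k$ and the relation $f(x,y)>\theta$ is transitive, it cannot induce the identity relation on three points.

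The criterion does not separate recursive rules from non-recursive ones. Strict partial orders and the recursive *same generation* rule can be guaranteed, whereas transitivity alone cannot.

## 2 Background and Notation

Let $\mathcal R$ be a finite set of relations, where $r$ has arity $m_r\ge1$, and let $m=\max_r m_r$. A **world** is a set of entities with a set of true facts $r(e_1,\dots,e_{m_r})$. A **ground truth** $\zeta$ is a world with a finite entity set $\mathcal E$, and $\gamma$ is its number of facts. We write $\zeta^\circ$ for $\zeta$ with one extra **blank** entity $o$ that occurs in no fact.

An **atom** is a relation applied to variables. A **rule** has the form $B_1\wedge\dots\wedge B_l\Rightarrow H$ with $l\geq1$, where every variable of the head $H$ occurs in the body and no atom repeats a variable. A **constraint** has the form $B_1\wedge\dots\wedge B_l\Rightarrow\bot$, and its atoms may repeat variables. A **theory** $T$ is a finite set of rules and constraints, together called clauses. All variables are universally quantified, and different variables may denote the same entity. A world is **consistent** if it satisfies $T$. Consistency is preserved by restricting to a subset of the entities and by adding a blank entity.

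A **model** $f$ on $\mathbb R^k$ has a scoring function $f_r:(\mathbb R^k)^{m_r}\to\mathbb R$ for each relation. At a threshold $\theta$, it predicts the world on $\mathbb R^k$ in which $r(x_1,\dots,x_{m_r})$ holds iff $f_r(x_1,\dots,x_{m_r})>\theta$.

- The model **guarantees** $T$ at $\theta$ if this world is consistent.
- It **represents** $\zeta$ at $\theta$ if there are vectors $z_e$ such that $f_r(z_{e_1},\dots,z_{e_{m_r}})>\theta$ exactly for the facts of $\zeta$.

A model is **analytic** if every $f_r$ is real-analytic. Examples are CP, DistMult, ComplEx, RESCAL, SimplE, translational models with squared Euclidean distance, and networks built from sigmoid, tanh, softplus, GELU and softmax units. We use two standard facts [17]. The zero set of a non-zero analytic function on $\mathbb R^n$ is closed and nowhere dense. For $n=1$, it meets each bounded interval in a finite set.

Let $\langle v,w,x\rangle=\sum_j v[j]w[j]x[j]$. An **analytic SimplE model** of size $d$ has analytic encoders $h,t:\mathbb R^k\to\mathbb R^d$ and scores

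$$f_r(x,y)=\tfrac12\big(\langle h(x),v_r,t(y)\rangle+\langle h(y),v_{r^{-1}},t(x)\rangle\big).$$

This is SimplE with the entries of an entity's two embedding vectors tied to $k$ free parameters. When other arities are present, we use the same name for the form $f_r=\sum_{j=1}^d v_r[j]\prod_i h_i(x_i)[j]$ with analytic $h_i$. For binary relations this form is SimplE with $v_{r^{-1}}=0$ and $v_r$ doubled.

## 3 Related Work

**Tying and sign constraints** guarantee equivalence, inversion, symmetry and anti-symmetry [1, 2]. Non-negative entity embeddings allow subsumption as well [3, 4].

**Impossibility results** are known for particular architectures with unrestricted entity vectors. A transitive RESCAL relation must be symmetric [5]. SimplE and ComplEx cannot enforce non-trivial subsumption [4], and bilinear models can express only very restricted hierarchies [6]. Those arguments use linearity in the entity vectors. Our negative results allow any analytic encoder and scoring function. The interaction of transitivity with connectedness also has a history in preference theory [7].

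**Region-based approaches** are closest to our positive results. Gutiérrez-Basulto and Schockaert [6] require rules to hold on the whole space, as we do. They realize quasi-chained existential rules with convex regions, and more general rules after a non-linear transformation. These regions need not come from analytic scores. BoxE [8], ExpressivE [9] and ReshufflE [10] capture particular families of rules using boxes, parallelograms and order constraints.

**Constrained networks** can enforce label hierarchies using maxima [11], and probabilistic transformers are universal under constraints on each output [12]. Rules over a KG differ in that they couple the outputs at different inputs.

**Acyclicity conditions** from logic resemble our criterion. Knots are related to the self-implicating sets used to study connectivity of the solutions of propositional Horn formulas [13, 14]. Our rankings resemble level mappings of logic programs [15], and our position test resembles weak acyclicity [16].

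## 4 Knots: A Simple Obstruction

**Example 1.** Let $r$ be transitive, and suppose a continuous model predicts $r(a,b)$ and $r(b,b)$. All vectors near $z_b$ are then related to one another. Now move a vector $x$ from $z_a$ to the blank entity. By transitivity, $x$ must lose its links to all vectors near $z_b$ at the same instant. Distinct analytic functions rarely cross a threshold together. The definitions below describe when a theory forces them to.

**Tyings.** A *tying* $\sim$ is an equivalence relation on atoms without repeated variables. It must be preserved by renaming variables, and tied atoms must have the same set of variables. It is *valid* in $\zeta$ if tied atoms have the same truth value under every assignment of entities. A model *respects* it if tied atoms always have equal scores. For binary relations the possible ties are equivalence, inversion and symmetry. A rule is *absorbed* if its head is tied to one of its body atoms.

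**Slots.** Fix a consistent $\zeta$ and a valid tying. A *slot* is a pair $(\varphi,i)$ of a fact and one of its argument positions. The slot is *at* the entity in that position. Suppose an assignment $g$ makes an atom $B$ true, and $X$ is the $i$th variable of $B$. We write $[B,g,X]$ for the slot $(g(B),i)$. If $B\sim B'$, we call $[B,g,X]$ and $[B',g,X]$ tied.

**Knots.** A set $S$ of slots *supports* a slot $\sigma$ if there are a non-absorbed rule with head $H$, an assignment $g$ making its body true, and a variable $X$ of $H$ such that:

- $\sigma=[H',g,X]$ for some $H'\sim H$, and
- $[B,g,X]\in S$ for every body atom $B$ containing $X$.

A *knot* is a non-empty set of slots that supports each of its members. A theory is **knot-free** if every consistent ground truth has a valid tying that leaves no knot.

**Rankings.** A *ranking* $\rho$ assigns positive integers to slots, with equal values on tied slots, subject to the following condition. For every non-absorbed rule, every assignment $g$ making its body true, and every variable $X$ of its head $H$, some body atom $B$ containing $X$ has $\rho[B,g,X]<\rho[H,g,X]$.

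**Lemma 1.** *There is a ranking if and only if there is no knot.*

*Proof.* Given a ranking, a non-empty set cannot support a member of least rank. Conversely, let $S_0$ contain all slots, and let $S_j$ contain the members of $S_{j-1}$ that $S_{j-1}$ supports. The sequence stabilizes at a knot or at $\emptyset$. In the second case, let $\rho(\sigma)$ be the first $j$ with $\sigma\notin S_j$. Tied slots are supported by the same sets, so they have equal rank. A slot of rank $j$ is not supported by $S_{j-1}$, which is the remaining condition. ∎

## 5 Theoretical Analyses

### 5.1 Restrictions on Analytic Models

Let $L$ be at least $m$ and at least the number of variables in any rule. We say $f$ **separates** $\zeta$ at $\theta$ if there are vectors $z_{e,j}$, for $e\in\mathcal E\cup\{o\}$ and $1\le j\le L$, such that

$$f_r(z_{e_1,j_1},\dots,z_{e_{m_r},j_{m_r}})>\theta\iff r(e_1,\dots,e_{m_r})\in\zeta^\circ$$

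whenever the index pairs $(e_i,j_i)$ are distinct. A model that represents $\zeta^\circ$ separates $\zeta$, by taking $z_{e,j}=z_e$.

Define the tying $\sim_f$ by letting $B\sim_f B'$ if the two atoms have the same variables and their scores are identical functions.

**Proposition 1.** *Let $\zeta$ be consistent and $f$ analytic. Suppose that at uncountably many thresholds $f$ both separates $\zeta$ and guarantees $T$. Then $\sim_f$ is valid in $\zeta$ and leaves no knot.*

*Proof.* Any assignment of entities to the variables of an atom lifts to distinct index pairs. Separation therefore shows that $\sim_f$ is valid.

Let $\Theta$ be the given set of thresholds. Being uncountable, it contains a point $\theta_0$ such that $\Theta\cap(\theta_0,\theta_0+\delta)$ is uncountable for every $\delta>0$. Take vectors $z_{e,j}$ that separate at $\theta_0$. There is then an interval $[\theta_1,\theta_2]$ containing infinitely many points of $\Theta$ such that, on distinct index pairs,

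$$\text{true facts score above }\theta_2\text{ and false facts score below }\theta_1.\tag{1}$$

Suppose there is a knot. Support involves only slots at a single entity, so there is a knot $S$ whose slots are all at one entity $a$. We show that $f$ violates a rule at all but finitely many $\theta\in[\theta_1,\theta_2]$, a contradiction.

*A finite family of scores.* Introduce a variable $Y_{e,j}$ for each index pair. Let $\pi(Y_{e,j})=e$ and $X^*=Y_{a,1}$. Let $\mathcal A$ be the set of atoms $A$ in distinct variables $Y_{e,j}$ such that $A$ contains $X^*$, $\pi(A)$ is true, and $[A,\pi,X^*]\in S$. This set is finite and non-empty, and its atoms contain no variable $Y_{o,j}$. Let $F_A$ be the score of $A$, as a function of the vectors assigned to all the variables.

For $A,B\in\mathcal A$, the identity $F_A\equiv F_B$ implies $A\sim_f B$. To see this, suppose a variable occurs in $A$ but not in $B$. Give it the vector $z_{o,1}$, and give every other $Y_{e,j}$ the vector $z_{e,j}$. By (1), $F_A<\theta_1$ and $F_B>\theta_2$ at this point. So atoms with identical scores have the same variables.

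Condition (1) is open, and a finite union of nowhere dense sets is nowhere dense. We may therefore perturb the $z_{e,j}$ so that (1) still holds and $F_A(z)\neq F_B(z)$ for all untied $A,B\in\mathcal A$.

*Moving one vector.* Give $X^*$ the vector $(1-\tau)z_{a,1}+\tau z_{o,1}$, keep all other vectors fixed, and write $F_A(\tau)$ for the scores. For untied $A,B\in\mathcal A$, the function $F_A(\tau)-F_B(\tau)$ is analytic and non-zero at $\tau=0$. So the set $Z$ of all $\tau\in[0,1]$ at which some untied pair has equal scores is finite.

The function $G(\tau)=\min_{A\in\mathcal A}F_A(\tau)$ is continuous, and (1) gives $G(0)>\theta_2$ and $G(1)<\theta_1$. Take any $\theta\in[\theta_1,\theta_2]$ outside the finite set $G(Z)$. There are $\tau\in[0,1]\setminus Z$ and $A\in\mathcal A$ with $F_A(\tau)=G(\tau)=\theta$. Every atom of $\mathcal A$ not tied to $A$ scores strictly above $\theta$ at $\tau$.

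*A violated rule.* Since $S$ supports $[A,\pi,X^*]$, take a rule with head $H$, and $g$, $X$ and $H'\sim_f H$, as in the definition of support. We have $[H',g,X]=[A,\pi,X^*]$. Matching argument positions thus gives a renaming $\iota$ of the head variables with $\iota(H')=A$, $\iota(X)=X^*$ and $\pi\circ\iota=g$. Each entity has $L$ copies, so $\iota$ extends injectively to all variables of the rule, still with $\pi\circ\iota=g$. Evaluate the renamed rule at $\tau$.

- The head $\iota(H)$ is tied to $A$. It scores exactly $\theta$, so it is predicted false.
- If a body atom $B$ does not contain $X$, then $\iota(B)$ scores above $\theta_2$ by (1).
- If $B$ contains $X$, then $\iota(B)\in\mathcal A$. It is not tied to $A$, because the rule is not absorbed. So it scores above $\theta$.

The body is predicted true and the head false. ∎

### 5.2 Full Expressiveness with Background Knowledge

For the converse we use one coordinate per fact, as in [1]. The ranking determines the order in which facts switch off as a vector leaves an entity's region.

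**Proposition 2.** *Let $\zeta$ be consistent, with a valid tying $\sim$ that leaves no knot. Let $c<1$, and let $u_e$ ($e\in\mathcal E$) be analytic functions on $\mathbb R^k$ whose sets $\{u_e<1\}$ are pairwise disjoint. There is an analytic SimplE model of size $\gamma+1$ that respects $\sim$ and has the following properties.*

*(i) If $u_{e_i}(x_i)\le c$ for all $i$, then $f_r(x_1,\dots,x_{m_r})$ is above $\frac14$ when $r(e_1,\dots,e_{m_r})\in\zeta$, and below $-\frac14$ otherwise.*

*(ii) If all body atoms of a clause score at least $-\frac14$ on some vectors, then the clause is a rule, and either it is absorbed or its head scores above $\frac14$ on those vectors.*

*In particular, the model guarantees $T$ at every $\theta\in[-\frac14,\frac14]$.*

*Proof.* Take a ranking $\rho$ with values at most $D$, and numbers $c=c_0<c_1<\dots<c_D<1$. Choose $\epsilon\in(0,1)$ with $\gamma\epsilon<\frac14$ and $(1-\epsilon)^m>\frac34$. For a slot $\sigma$ at $e$ of rank $j$, let

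$$b_\sigma(x)=\operatorname{sigmoid}\Big(M\big(\tfrac{c_{j-1}+c_j}{2}-u_e(x)\big)\Big).$$

For large $M$, we have $b_\sigma\ge1-\epsilon$ where $u_e\le c_{j-1}$, and $b_\sigma\le\epsilon$ where $u_e\ge c_j$. Define

$$f_r(x_1,\dots,x_{m_r})=-\tfrac12+\sum_{\varphi\text{ an }r\text{-fact of }\zeta}\ \prod_{i=1}^{m_r} b_{(\varphi,i)}(x_i).$$

This is an analytic SimplE model with one coordinate per fact and one constant coordinate. It respects $\sim$, because tied atoms are true under the same assignments and tied slots have the same function $b_\sigma$. The choice of $\epsilon$ gives two implications.

- **(P1)** If $f_r(x_1,\dots,x_{m_r})\ge-\frac14$, then some product exceeds $\epsilon$. Hence some fact $\varphi=r(e_1,\dots,e_{m_r})$ has $u_{e_i}(x_i)<c_{\rho(\varphi,i)}$ for all $i$.
- **(P2)** If some fact $\varphi=r(e_1,\dots,e_{m_r})$ has $u_{e_i}(x_i)\le c_{\rho(\varphi,i)-1}$ for all $i$, then $f_r(x_1,\dots,x_{m_r})>\frac14$.

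These and the disjointness of the regions give (i).

For (ii), let $x_X$ be the vector assigned to the variable $X$. By (P1), $x_X$ lies in $\{u_e<1\}$ for a unique entity $e=g(X)$, and $g$ makes the body true in $\zeta$. So the clause is a rule and $g(H)\in\zeta$. Suppose the rule is not absorbed. Each head variable $X$ then occurs in a body atom $B$ with $\rho[B,g,X]<\rho[H,g,X]$. By (P1),

$$u_{g(X)}(x_X)<c_{\rho[B,g,X]}\le c_{\rho[H,g,X]-1}.$$

Now (P2) applies to the head. Finally, absorbed rules hold at every threshold because the model respects $\sim$. ∎

**Theorem 1.** *For a theory $T$ and a consistent ground truth $\zeta$, the following are equivalent.*

*(a) Some tying valid in $\zeta$ leaves no knot.*

*(b) Some analytic SimplE model of size $\gamma+1$ represents $\zeta^\circ$ and guarantees $T$ at every $\theta\in[-\frac14,\frac14]$.*

*(c) Some analytic model, of any dimension, both represents $\zeta^\circ$ and guarantees $T$ at uncountably many thresholds.*

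*(d) There are a tying $\sim$, a continuous model $f$ respecting it, and $\eta>0$ with the following property. Every continuous model that respects $\sim$ and is uniformly within $\eta$ of $f$ represents $\zeta^\circ$ and guarantees $T$ at threshold $0$.*

*Proof.* Assume (a). The tying is also valid in $\zeta^\circ$ and leaves no knot there. Apply Proposition 2 to $\zeta^\circ$ with $k=1$, distinct even integers $z_e$, $u_e(x)=(x-z_e)^2$ and $c=0$. This gives (b), and it gives (d) with $\eta=\frac14$. Clearly (b) implies (c), and (c) implies (a) by Proposition 1.

Assume (d). Every continuous function on $\mathbb R^n$ is a uniform limit of analytic functions [18], so some analytic model is within $\eta/2$ of $f$. Replace its score for each atom by the average of its scores over all atoms tied to that atom. The result $f'$ is analytic, respects $\sim$, and is still within $\eta/2$ of $f$. Applying (d) to $f'-\theta$ for each $|\theta|<\eta/2$ gives (c). ∎

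Thus, in the sense of (c), no analytic architecture can guarantee more than SimplE with an analytic encoder. By (d), the only exact identities between scores that are ever needed for binary relations are equivalence, inversion and symmetry.

### 5.3 Universal Approximation

Suppose entities have feature vectors drawn from a distribution $\mu$ on $\mathbb R^k$, and the true world $W$ on $\mathbb R^k$ has Borel relations. The **error** of a predicted world is the sum, over relations, of the probability that it disagrees with $W$ on a tuple of independent samples from $\mu$.

**Theorem 2.** *(i) Let $T$ be knot-free, let $W$ be a consistent Borel world on $\mathbb R^k$, let $\mu$ have a density, and let $\epsilon>0$. Some analytic SimplE model on $\mathbb R^k$ guarantees $T$ and has error below $\epsilon$ at every $\theta\in[-\frac14,\frac14]$.*

*(ii) If $T$ is not knot-free, there is $\epsilon_0>0$ with the following property. For every $k\geq1$, with $\mu$ uniform on $[0,1]^k$, there is a consistent Borel world on which every analytic model violates $T$ or has error at least $\epsilon_0$, at all but countably many thresholds.*

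*Proof.* (i) We first use a sampling argument familiar from graph limits [19]. Partition $\mathbb R^k$ into dyadic cubes of side $2^{-n}$. In each cube $Q$ of positive mass, independently draw a representative from $\mu$ conditioned on $Q$. Let $W_n$ give each tuple of points in these cubes the truth value that $W$ gives their representatives.

Fix $r$, and let $q_n$ be the conditional probability that $r$ holds given the cubes of its arguments. By martingale convergence, $q_n$ tends in $L^1$ to the indicator of $r$. On a tuple of distinct cubes, the expected disagreement between $W_n$ and $W$ is $2q_n(1-q_n)$, whose integral tends to zero. The probability that two arguments share a cube also tends to zero. So we can fix $n$ and representatives for which $W_n$ has error below $\epsilon/2$.

For a cube with centre $z_Q$ and half-side $s$, let

$$u_Q(x)=\sum_j\Big(\frac{x[j]-z_Q[j]}{s}\Big)^{2p}.$$

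The set $\{u_Q<1\}$ lies in the interior of $Q$, and $\{u_Q\le\frac12\}$ increases to that interior as $p\to\infty$. Choose finitely many cubes of positive mass, and $p$, so that the sets $\{u_Q\le\frac12\}$ miss less than $\epsilon/(2m|\mathcal R|)$ of the mass. The restriction of $W$ to their representatives is a consistent ground truth. Proposition 2 with $c=\frac12$ gives a model that guarantees $T$ and agrees with $W_n$ on all tuples from these sets. Its error is below $\epsilon$.

(ii) Take a consistent $\zeta$ that has a knot under every valid tying, and let $n=|\mathcal E|+1$. Partition $\mathbb R^k$ into slabs $P_e$ of mass $1/n$, one for each entity of $\zeta^\circ$. Let $W$ treat each point of $P_e$ as $e$. This world is consistent.

Let $\epsilon_0=1/(|\mathcal R|(nL)^m n^m)$, and suppose $f$ has error below $\epsilon_0$ at $\theta$. Draw the vectors $z_{e,j}$ independently from $\mu$ conditioned on $P_e$. Separation consists of at most $|\mathcal R|(nL)^m$ conditions. Each fails with probability below $n^m\epsilon_0$. So $f$ separates $\zeta$ at $\theta$. By Proposition 1, $f$ guarantees $T$ at only countably many such thresholds. ∎

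### 5.4 Deciding Whether a Theory Is Knot-Free

The **entailed tying** $\sim_T$ ties two atoms with the same variables if the rules of $T$ entail their equivalence. Let $\mathbf 1$ be the world with one entity in which every fact is true. It satisfies all rules, and its slots are just the positions $(r,i)$.

The rules pass the **position test** if $\mathbf 1$ has no knot under $\sim_T$. By Lemma 1, this means that positions can be numbered, equally on tied positions, so that *each head variable of each non-absorbed rule occurs in the body at a position with a smaller number*.

**Theorem 3.** *If the rules of $T$ pass the position test, then $T$ is knot-free. The converse holds if $T$ has no constraints and the atoms of each rule body are connected through shared variables. For arities at most two, the test takes polynomial time.*

*Proof.* The tying $\sim_T$ is valid in every consistent ground truth. Giving each slot the number of its position yields a ranking.

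For the converse, let $C_r$ be the closure of the single fact $r(1,\dots,m_r)$ under the rules. Let $\zeta$ be the disjoint union of $\mathbf 1$ and all the $C_r$. It is consistent because bodies are connected. If $T$ is knot-free, take $f$ from Theorem 1(b). By Proposition 1, $\sim_f$ is valid in $\zeta$ and leaves no knot. A knot in $\mathbf 1$ would be a knot in $\zeta$, so it suffices to show that $\sim_f$ equals $\sim_T$.

Let $B\sim_f B'$, where $B$ has relation $r$. Validity on $C_r$ shows that $B'$ is derivable from $B$. By symmetry, $B\sim_T B'$.

Now let $B\sim_T B'$, with scores $F$ and $F'$. The guarantee gives $\{F>\theta\}=\{F'>\theta\}$ for all $|\theta|\le\frac14$. Hence $F=F'$ on the open set $\{|F|<\frac14\}$. This set is non-empty by continuity, since $B$ is true at the entity of $\mathbf 1$ and false at the blank. Analyticity gives $F\equiv F'$, so $B\sim_f B'$.

For arities at most two, each $C_r$ has at most two entities and $4|\mathcal R|$ facts. Whether a rule derives a given fact over two entities is a 2-SAT instance. So the $C_r$, and with them $\sim_T$, are computable in polynomial time. The procedure of Lemma 1 then runs on at most $2|\mathcal R|$ slots, with one assignment per rule. ∎

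Constraints can make a theory knot-free by excluding all ground truths that have knots. No algorithm detects this in general.

**Proposition 3.** *Knot-freeness is undecidable for theories with constraints, even over binary relations.*

*Proof.* It is undecidable whether a context-free grammar in Chomsky normal form generates all of $\Sigma^+$ [20]. Given such a grammar with start symbol $S$, take a relation for each letter and each non-terminal, and three more relations $\#$, $N$ and $q$. Write $r\cdot s\subseteq p$ for $r(X,Y)\wedge s(Y,Z)\Rightarrow p(X,Z)$. The theory has:

- $c\subseteq A$ for each production $A\to c$, and $B\cdot C\subseteq A$ for each production $A\to BC$;
- $s\subseteq N$ for each letter or non-terminal $s$, and $N\cdot N\subseteq N$;
- $q\cdot c\subseteq q$ for each $c\in\Sigma\cup\{\#\}$;
- constraints forbidding $N(X,X)$ and paths labelled $\#\#$ or $\#S\#$.

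Suppose a non-empty word $w_1\cdots w_n$ is not generated. On entities $0,\dots,n$, take the facts $w_i(i-1,i)$, $\#(n,0)$, $N(i,j)$ for $i<j$, and $q(0,j)$ for all $j$. Add $A(i,j)$ whenever $i<j$ and $A$ derives $w_{i+1}\cdots w_j$. This world is consistent. No tying absorbs the rules for $q$, so the slots $(q(0,j),1)$ form a knot under every valid tying.

Suppose instead that all of $\Sigma^+$ is generated, and let $\zeta$ be consistent. The graph of facts with relations in $\Sigma\cup\{\#\}$ is acyclic. Indeed, a cycle without $\#$ gives an $N$-loop, and a cycle with $\#$, traversed twice, yields a path labelled $\#\#$ or $\#S\#$. Number the entities by $\beta$ increasing along this graph, and by $\alpha$ increasing along $N$. List the facts in four groups:

1. the letter facts and $\#$-facts;
2. the non-terminal facts $A(a,b)$, by increasing $\alpha(b)-\alpha(a)$;
3. the facts $N(a,b)$, by increasing $\alpha(b)-\alpha(a)$;
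4. the facts $q(a,b)$, by increasing $\beta(b)$.

In every rule instance with a true body, all body facts precede the head. This gives a ranking under the trivial tying. ∎

### 5.5 Incorporating Rules for All Parameter Values

The model of Proposition 2 depends on the ground truth. When the position test is passed, a single parametrization can be fixed before any data is seen.

**Proposition 4.** *Let $T$ be a theory over binary relations whose rules pass the position test, and let $K\ge1$. There is an analytic parametrization of SimplE of size $K^2+2$, depending only on $T$ and $K$, such that at every $\theta\in[-\frac14,\frac14]$ all parameter values guarantee $T$, and every consistent ground truth with $K$ entities is represented by some parameter values.*

*Proof.* Let $\rho$ be the numbering of positions, with values in $\{1,\dots,D\}$, and put $w_{r,i}=16^{D+1-\rho(r,i)}$. For $x\in\mathbb R^K$, let $p_x=\operatorname{softmax}(x)$ and $u(x)=1-\|p_x\|_2^2$. For each possible fact $\varphi$ over $\{1,\dots,K\}$, let $A_\varphi$ be the sigmoid of a free parameter, shared between facts tied by $\sim_T$. Let $\ell$ bound the number of atoms in a clause, set $A_\bot=0$, and define

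$$V=2\sum_\varphi A_\varphi(1-A_\varphi)+2^{\ell}\sum_{\text{clauses}}\ \sum_{g}\,(1-A_{g(H)})\prod_{B\text{ in the body}}A_{g(B)},$$

where $g$ ranges over assignments into $\{1,\dots,K\}$. With $U(x)=u(x)+V$, let

$$f_r(x,y)=\sum_{a,b}A_{r(a,b)}\,p_x[a]\,p_y[b]-\tfrac12-w_{r,1}U(x)-w_{r,2}U(y).$$

The double sum takes $K^2$ coordinates. One coordinate with $h=u$, $t=1$, $v_r=-2w_{r,1}$ and $v_{r^{-1}}=-2w_{r,2}$ gives the terms in $u$. One constant coordinate gives the rest. The model respects $\sim_T$, so absorbed rules hold.

Suppose all body atoms of a clause score above $-\frac14$. Then $w_{r,i}U(x)<1$ whenever a vector $x$ fills a body position $(r,i)$. In particular, $V\le U(x)<\frac1{16}$. The world $\zeta_A=\{\varphi:A_\varphi>\frac12\}$ is consistent, since a violated clause would give $V\ge1$.

Let $e(x)$ index a largest entry of $p_x$. We have $1-p_x[e(x)]\le u(x)$ and $\min(A_\varphi,1-A_\varphi)\le V$. So, for vectors $x,y$ in the clause, the double sum is within $U(x)+U(y)<\frac18$ of the indicator of $r(e(x),e(y))\in\zeta_A$.

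For each body atom the double sum exceeds $\frac14$, so the corresponding fact is in $\zeta_A$. Hence the clause is a rule and its head fact is in $\zeta_A$. If the rule is not absorbed, each head variable occurs in the body at a position with at least 16 times the weight. The head therefore scores above $1-\frac18-\frac12-\frac1{16}-\frac1{16}=\frac14$.

Finally, given a consistent $\zeta$, let $A$ tend to its indicator and let $p_{z_e}$ tend to the $e$th unit vector. Then $V$ and $u(z_e)$ tend to zero, and the scores tend to $\pm\frac12$ with the correct signs. ∎

### 5.6 Path Rules at Every Threshold

The exceptional thresholds in Proposition 1 can occur.

**Example 2.** Consider the three rules expressing $p(X)\Leftrightarrow q(X)\wedge s(X)$, and a ground truth with all four combinations of $q$ and $s$. Only the trivial tying is valid, and the three slots at an entity satisfying $p$ form a knot. Yet quadratic scores that are positive exactly on $(1,2)$, $(0,2)$ and $(1,3)$ represent this ground truth and guarantee the rules at threshold $0$.

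No such exceptions exist for **closed path rules**. These have the form

$$s_1(X_0,X_1)\wedge\dots\wedge s_l(X_{l-1},X_l)\Rightarrow s(X_0,X_l),$$

where each symbol is a binary relation or its inverse. We write this as $s_1\cdots s_l\subseteq s$. Let $I_3$ be the world on $\{a,b,c\}$ in which every relation is the identity. It satisfies all closed path rules.

**Theorem 4.** *Let $T$ be a set of closed path rules that is not knot-free. No analytic model represents $I_3$ and guarantees $T$ at the same threshold.*

*Proof.* For each rule, draw arcs $s\to s_1$ and $s^{-1}\to s_l^{-1}$, and call them *long* if $l\ge2$.

Suppose no cycle contains a long arc. Tie $s(X,Y)$ to $s'(X,Y)$ whenever $s$ and $s'$ lie in the same strongly connected component. The short arcs are inclusions and are closed under inversion, so this is a tying that is valid in every consistent world. Number the components so that arcs between different components decrease the number. Give slots in position $(r,1)$ the number of $r$, and slots in position $(r,2)$ the number of $r^{-1}$. This is a ranking, so $T$ would be knot-free.

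Hence some cycle contains a long arc. Composing the rules along it shows that $T$ entails $s\cdot w\subseteq s$ for some symbol $s$ and some non-empty word $w$.

Suppose $f$ represents $I_3$ and guarantees $T$ at $\theta$. Choose open balls $U_b\ni z_b$ and $U_c\ni z_c$ such that every relation is predicted between any two points of the same ball. Let

$$F(\tau,y)=f_s\big((1-\tau)z_a+\tau z_b,\ y\big)-\theta,$$

where $f_{r^{-1}}(x,y)=f_r(y,x)$. Any two points of one ball are joined by a path labelled $w$. So on each ball, $F(\tau,\cdot)$ is either everywhere positive or everywhere non-positive.

Let $Z$ be the set of $\tau\in[0,1]$ with $F(\tau,\cdot)\equiv0$. Since $F(0,z_a)>0$ and $F(1,z_b)>0$, this set is finite and contains neither endpoint. For $\tau\notin Z$, the function $F(\tau,\cdot)$ does not vanish identically on either ball. Its non-zero values on $U_b$ thus have a common sign $\chi_b(\tau)$, and those on $U_c$ have a common sign $\chi_c(\tau)$. By continuity, both signs are locally constant off $Z$.

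For $\tau_0\in Z$, let $p$ be least with $\partial_\tau^pF(\tau_0,\cdot)\not\equiv0$. Such a $p$ exists because $F$ is analytic and non-zero. This derivative is analytic in $y$, so it is non-zero at some point of each ball. At those points, $F$ has a zero of order exactly $p$ in $\tau$. Crossing $\tau_0$ therefore multiplies both signs by $(-1)^p$.

It follows that $\chi_b\chi_c$ is constant on $[0,1]\setminus Z$. But $(\chi_b,\chi_c)$ is $(-,-)$ at $\tau=0$ and $(+,-)$ at $\tau=1$, a contradiction. ∎

### 5.7 Comparison with ReLU Networks

The following simple construction, in the spirit of [6], shows that the restrictions above depend on analyticity.

**Proposition 5.** *For every theory $T$ and consistent $\zeta$, some ReLU network represents $\zeta^\circ$ and guarantees $T$ at every $\theta\in(0,1)$.*

*Proof.* Give the entities of $\zeta^\circ$ distinct even integers $z_e$. Let $f_r$ be the maximum of $0$ and the values $\min_i(1-|x_i-z_{e_i}|)$ over all facts $r(e_1,\dots,e_{m_r})$. Maxima, minima and absolute values are computed by ReLU networks. At threshold $\theta$, points at distance less than $1-\theta$ from $z_e$ behave as $e$, and all other points are blank. This world is consistent. ∎

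If every valid tying leaves a knot, Theorem 1(d) shows that such a guarantee is fragile. Arbitrarily small continuous changes to the scores destroy it, even changes that preserve all ties.

## 6 Results for Common Rules

Table 1 applies the criterion to common kinds of background knowledge. The row for strict orders follows by numbering the entities along a linear extension $\alpha$, and giving both slots of $r(a,b)$ the rank $\alpha(b)-\alpha(a)$. All other rows follow from Theorem 3.

**Table 1.** Knot-freeness of some theories.

| Background knowledge | Knot-free |
|---|---|
| Symmetry, inversion and equivalence, including the WN18 rules of [1] | Yes |
| Any non-recursive rules, with any constraints | Yes |
| Propagation: $p(X)\wedge s(X,Y)\Rightarrow p(Y)$ | Yes |
| Same generation: $s\cdot r\cdot s^{-1}\subseteq r$ | Yes |
| Strict order: $r\cdot r\subseteq r$ and $r(X,X)\Rightarrow\bot$ | Yes |
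| Transitivity alone, or with symmetry | No |
| Inheritance: $\mathit{livesIn}\cdot\mathit{partOf}\subseteq\mathit{livesIn}$ | No |
| Definition: $\mathit{mother}(X,Y)\Leftrightarrow\mathit{parent}(X,Y)\wedge\mathit{female}(X)$ | No |

A negative entry means that some consistent ground truth has a knot under every valid tying. A particular ground truth may still satisfy Theorem 1. For instance, the inheritance rule creates no knot when *partOf* is acyclic.

## 7 Conclusion

For the Horn theories of Section 2, we characterized when an analytic embedding model can guarantee background knowledge on an interval of thresholds without losing expressiveness. Knots are the only obstruction, and SimplE with an analytic encoder succeeds whenever any analytic model does. The results concern what models can express, and do not show that training finds these models. Directions for future work include: 1- allowing constants, repeated variables and existential heads in rules, 2- finding the criterion for scores that are differentiable but not analytic, 3- classifying what is possible at a single threshold beyond closed path rules, and 4- testing whether the parametrization of Proposition 4 can be trained effectively.
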